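\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\B}{\mathcal{B}}

\title{On the Number of Profiles in Optimal Paired Comparison Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The invariant $D$-optimal designs for paired comparisons with second-order (three-attribute) interactions use every available profile. We ask how few distinct profiles a $D$-optimal approximate design can use when the number of attributes and the profile strength $S$ are fixed and the common number $v$ of levels grows. For $3\le S\le5$ the minimum has order $v^S$. For $S=6$ it has order $v^{11/2}$. For every $S\ge7$ it lies between constant multiples of $v^{215/39}$ and $v^{47/8}$. It thus grows faster than $v^{11/2}$, but stays polynomially below the $v^6$ runs required by an orthogonal array of strength six. More generally, for interactions of up to $t$ attributes and $S=2t$ the order is $v^{2t-1/2}$.
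\end{abstract}

\noindent{\bf Keywords:} Entropy; Fractions; Interactions; Optimal design; Paired comparisons; Profile strength

\medskip\noindent
{\it AMS Subject Classifications}: Primary: 62K05; Secondary: 62J15, 62K15, 94A17

\section{Introduction}
In many paired comparison experiments the alternatives have to be manufactured before they can be judged. Examples are the coffee study of Bradley and El-Helbawy (1976) and the food experiment of Lewis and Tuck (1985). An alternative, once made, can enter many comparisons. The number of distinct alternatives, or profiles, is then a natural measure of cost.

For attributes with a common number $v$ of levels, optimal designs were found by Gra\ss hoff et al.\ (2004) for main effects and by Gra\ss hoff et al.\ (2003) for two-attribute interactions. Three-attribute interactions were treated by Nyarko and Schwabe (2019) for $v=2$ and by Nyarko (2023) for general $v$. For four-attribute interactions see Nyarko (2019) and Nyarko and Doku-Amponsah (2022). The optimal designs of Nyarko (2023) are invariant. When $S$ of the $K$ attributes are shown, they therefore contain all $\binom KSv^S$ profiles, and they are proposed there as a source of smaller fractions that remain optimal. The present paper studies how far this reduction can go in terms of profiles.

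The standard construction of fractions starts from a design for direct observations and produces the second alternatives by adding generators (Street and Burgess, 2007). For interactions of up to $t$ attributes the starting design is an orthogonal array of strength $2t$, which has at least $v^{2t}$ distinct runs. For direct observations of full profiles with $K\ge2t$ this number cannot be lowered, because the optimal information matrix determines all marginals of $2t$ attributes. Counting parameters, on the other hand, gives only a lower bound of order $v^t$. We know of no earlier result that settles the order for paired comparisons with interactions.

We show that for fixed $K$ and $t\le S<2t$ the order $v^S$ is necessary, and that with full profiles not even one profile can be omitted. For $S=2t$ the minimum has order $v^{2t-1/2}$ as $v\to\infty$. For every larger $S$ it is $O(v^{2t-1/(4t)})$, so a strength $2t$ array is never of the smallest order. In this last range our lower and upper exponents do not meet. The results are asymptotic, and the constants in the constructions are large.

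Section 2 fixes the setting and Section 3 describes the model. Lower bounds are proved in Section 4 and designs are constructed in Section 5. Section 6 specializes to second-order interactions, and Section 7 discusses what remains open.

\section{General setting}
There are $K$ attributes with levels $1,\dots,v$, and the symbol $0$ marks an attribute that is not shown. A profile of strength $S$ is a vector $x\in\{0,\dots,v\}^K$ with exactly $S$ nonzero entries. Profiles are full if $S=K$. The design region $\mathcal X^{(S)}$ consists of the pairs $(x,y)$ of profiles showing the same $S$ attributes. The comparison depth of a pair is the number of attributes in which $x$ and $y$ differ. We write $x_A$ for the restriction of $x$ to a set $A$ of attributes.

A comparison has mean response $(\f(x)-\f(y))^\top\boldsymbol\beta$ with $\boldsymbol\beta\in\mathbb R^p$, and the errors are uncorrelated with equal variance. An approximate design $\xi$ is a probability measure on $\mathcal X^{(S)}$, which we regard as the law of a random pair $(x,y)$. Its information matrix is
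\[
\M(\xi)=\Ex\,(\f(x)-\f(y))(\f(x)-\f(y))^\top ,
\]
and $\xi$ is $D$-optimal if it maximizes $\det\M(\xi)$. By the theorem of Kiefer and Wolfowitz (1960), this happens if and only if the variance function $(\f(x)-\f(y))^\top\M(\xi)^{-1}(\f(x)-\f(y))$ is at most $p$ on $\mathcal X^{(S)}$. Moreover, all $D$-optimal designs have the same information matrix, and they are supported on pairs where the variance function equals $p$.

Let $n(\xi)$ be the number of distinct profiles occurring in the support of $\xi$, and put
\[
n^\ast=\min\{n(\xi):\ \xi\text{ is $D$-optimal}\}.
\]
Interchanging $x$ and $y$ with probability $1/2$ changes neither $\M(\xi)$ nor $n(\xi)$. In lower bounds we may therefore assume that $\xi$ is \emph{symmetric}, meaning that $(x,y)$ and $(y,x)$ have the same law.

\medskip\noindent
\textbf{Example 1.} Two attributes, main effects only

\noindent
Let $K=S=2$. The uniform design on the pairs of depth $2$ is optimal (Gra\ss hoff et al., 2004) and uses $v^2$ profiles. Suppose that a symmetric $(v,k,2)$ block design exists. Identify its points and its blocks with the levels of the first and second attribute. Any two points $a,a'$ lie in exactly two blocks $b,b'$. Compare $(a,b)$ with $(a',b')$, and $(a,b')$ with $(a',b)$.

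In either attribute all pairs of levels occur equally often, and the cross terms of the two comparisons cancel. The design is therefore optimal. It uses only $vk\approx\sqrt2\,v^{3/2}$ profiles, for instance $55$ of $121$ when $v=11$.

\section{Interactions model}
Fix $1\le t\le S\le K$. Code the levels by vectors $\mathbf g(1),\dots,\mathbf g(v)\in\mathbb R^{v-1}$ with $\mathbf g(i)^\top\mathbf g(j)=v\mathbf 1_{\{i=j\}}-1$, and set $\mathbf g(0)=\mathbf 0$. This is a nonsingular linear transform of effects coding, so the $D$-optimal designs are the same. The regression function is
\[
\f(x)=\Big(\bigotimes_{k\in A}\mathbf g(x_k)\Big)_{1\le|A|\le t}.
\]
There are $p_r=\binom Kr(v-1)^r$ parameters involving $r$ attributes, and $p=p_1+\dots+p_t$. The model of Nyarko (2023) is the case $t=3$. Throughout, $O$, $\Omega$ and $\Theta$ refer to $v\to\infty$, with constants depending only on $K$, $S$ and $t$.

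Let $\bar\xi_d$ be the uniform design on the pairs of depth $d$. Averaging over permutations of levels and attributes shows that some mixture of the $\bar\xi_d$ is $D$-optimal. The following calculation follows Gra\ss hoff et al.\ (2003) and Nyarko (2019, 2023), whose results display this depth for $t\le4$.

\begin{lemma}\label{depth}
Let $S>t$ and let $v$ be sufficiently large. Then $\bar\xi_{S-t+1}$ is $D$-optimal, and every $D$-optimal design is supported on pairs of depth $S-t+1$.
\end{lemma}

\begin{proof}
Under $\bar\xi_d$, given which attributes are shown and which differ, the pairs $(x_k,y_k)$ are independent. For a shown attribute $\mathbf g(x_k)$ has mean zero and identity covariance. If the attribute differs, then $\Ex\,\mathbf g(x_k)\mathbf g(y_k)^\top=-\mathbf{Id}/(v-1)$. Put
\[
q_r(d)=\binom Sr^{-1}\sum_{l}\binom dl\binom{S-d}{r-l}\Big(\frac{-1}{v-1}\Big)^l .
\]
It follows that $\M(\bar\xi_d)$ is diagonal, with entry $2\binom Sr\binom Kr^{-1}(1-q_r(d))$ for the $r$-attribute effects. For a pair of depth $d$ the corresponding part of $\f(x)-\f(y)$ has squared length $2\binom Sr(v-1)^r(1-q_r(d))$. With $d^\ast=S-t+1$, the variance function of $\bar\xi_{d^\ast}$ at depth $d$ therefore satisfies
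\[
V(d)-p=\sum_{r=1}^t p_r\,\frac{q_r(d^\ast)-q_r(d)}{1-q_r(d^\ast)} .
\]
The denominators have positive limits. If $d<d^\ast$, the term $r=t$ is negative of order $v^t$ and dominates. If $d>d^\ast$, then $t\ge2$, and with $m=\binom S{t-1}$ the terms $r=t-1$ and $r=t$ give
\[
V(d)-p=p_{t-1}\Big(\frac1{m-1}-\frac{K-t+1}{m}+O(v^{-1})\Big).
\]
This is negative for large $v$, since $m\ge3$ and $K-t+1\ge2$. The equivalence theorem gives both claims.
\end{proof}

It is convenient to express the information matrix through probabilities. For a level $a\in\{1,\dots,v\}$ let $\phi_a(i)=(1+\mathbf g(a)^\top\mathbf g(i))/v$. Thus $\phi_a(i)=\mathbf 1_{\{i=a\}}$ for $i\ne0$, and $\phi_a(0)=1/v$. For $a\in\{1,\dots,v\}^A$ let $\phi_{A,a}(x)=\prod_{k\in A}\phi_{a_k}(x_k)$. The functions $\phi_{A,a}$ with $|A|\le t$ span the same space as the constants and the components of $\f$. Hence $\M(\xi)$ determines, and is determined by, the numbers
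\[
\B(A,a;B,b)=\tfrac12\Ex\,\big(\phi_{A,a}(x)-\phi_{A,a}(y)\big)\big(\phi_{B,b}(x)-\phi_{B,b}(y)\big),\qquad |A|,|B|\le t .
\]
For a symmetric design this becomes
\begin{equation}\label{form}
\B(A,a;B,b)=\Ex\,\phi_{A,a}(x)\phi_{B,b}(x)-\Ex\,\phi_{A,a}(x)\phi_{B,b}(y).
\end{equation}

\begin{lemma}\label{entries}
For every $v\ge2$ and every $D$-optimal design, $\B=\B(A,a;B,b)$ satisfies:
\begin{enumerate}
\item[(a)] $\B\le v^{-|A\cup B|}$;
\item[(b)] $\B=0$ if $A\cap B=\emptyset$;
\item[(c)] $\B>0$ if $A\cap B=\{k\}$ and $a_k=b_k$;
\item[(d)] $\B\ge-2v^{-|A|-|B|}$ if $A\cap B=\{k\}$ and $a_k\ne b_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to evaluate \eqref{form} for an optimal mixture of the $\bar\xi_d$. Given which attributes are shown and which differ, the attributes are independent, and each $\phi_a(x_k)$ and $\phi_a(y_k)$ lies in $[0,1]$ and has mean $1/v$. This gives (a) and (b). If $A\cap B=\{k\}$, then $\B$ is $\Pb(x_k\ne y_k)\,v^{2-|A|-|B|}$ multiplied by $1/v$ when $a_k=b_k$, and by $-1/(v(v-1))$ otherwise. Nonsingularity forces $\Pb(x_k\ne y_k)>0$.
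\end{proof}

\section{Optimal designs: lower bounds}
We first show that an optimal design cannot concentrate on any short list of levels. In the next lemma all prescribed levels are nonzero.

\begin{lemma}\label{spread}
Uniformly over all symmetric $D$-optimal designs, the following bounds hold, where $|A|,|B|\le t$.
\begin{enumerate}
\item[(a)] $\Pb(x_A=a,\,y_B=b)=O(v^{-|A|-|B|})$ if $A\cap B=\{k\}$ and $a_k\ne b_k$.
\item[(b)] $\Pb(x_A=a,\,y_B=b)=O(v^{-|A|-|B|})$ if $A\cap B=\emptyset$ and $|A|+|B|<2t$.
\item[(c)] $\Pb(x_U=c)=O(v^{-|U|})$ if $|U|<2t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For large $v$ every pair in the support agrees in at most $t-1$ shown attributes. This follows from Lemma~\ref{depth} if $S>t$. For $S=t$ it holds because the variance function vanishes at depth $0$.

We begin with (c) for $|U|\le t$. By Lemma~\ref{entries}(a),
\[
\Pb(x_U=c,\,y_U\ne c)\le2\B(U,c;U,c)\le2v^{-|U|}.
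\]
If $x_U=y_U=c$, then $|U|<t$ and the pair differs in some $k\notin U$. Apply the same bound to $U\cup\{k\}$, and sum over $k$ and the level $x_k$.

We now prove (a), (b) and (c), in this order, by induction on the number $r$ of attributes involved. Splitting according to the set $Z$ of hidden attributes gives, for any disjoint sets $A$ and $B$,
\begin{equation}\label{hidden}
\Ex\,\phi_{A,a}(x)\phi_{B,b}(y)\le\sum_{Z\subseteq A\cup B}v^{-|Z|}\,
\Pb(x_{A\setminus Z}=a_{A\setminus Z},\ y_{B\setminus Z}=b_{B\setminus Z}).
\end{equation}

(a) Here $|A|+|B|=r+1$. By \eqref{form} and Lemma~\ref{entries}(d), the probability is at most $\Ex\,\phi_{A,a}(x)\phi_{B,b}(x)+2v^{-r-1}$. We have $\phi_{a_k}\phi_{b_k}\le v^{-2}$ pointwise. The product of the other $r-1$ factors has mean $O(v^{-(r-1)})$, by \eqref{hidden} and the induction hypothesis (c).

(b) By symmetry assume $|B|<t$. The pairs that differ in some $k\in A$ are handled by applying (a) to $A$ and $B\cup\{k\}$ and summing over $k$ and $y_k$. A pair can agree on all of $A$ only if $|A|<t$. In that case the pairs that differ in some $k\in B$ are handled by applying (a) to $A\cup\{k\}$ and $B$. A pair can agree on all of $A\cup B$ only if $r<t$, and then the initial case of (c) applies.

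(c) Let $t<r<2t$. Write $U=A\cup B$ with $A\cap B=\{k\}$ and $|A|,|B|\le t$. By \eqref{form} and Lemma~\ref{entries}(a),
\[
\Pb(x_U=c)\le\Ex\,\phi_{A,c_A}(x)\,\phi_{B\setminus\{k\},\,c_{B\setminus\{k\}}}(y)+v^{-r}.
\]
This is $O(v^{-r})$ by \eqref{hidden} and (b).
\end{proof}

\begin{theorem}\label{small}
Let $t\le S<2t$. Then $n^\ast=\Theta(v^S)$. If $S=K$, then $n^\ast=v^K$ for every $v\ge2$.
\end{theorem}

\begin{proof}
There are $\binom KSv^S$ profiles. By Lemma~\ref{spread}(c), each has probability $O(v^{-S})$ under a symmetric optimal design, which proves the first claim. If $S=K$, write $\{1,\dots,K\}=A\cup B$ with $|A\cap B|=1$ and $|A|,|B|\le t$. For every profile $c$, \eqref{form} and Lemma~\ref{entries}(c) give $\Pb(x=c)\ge\B(A,c_A;B,c_B)>0$.
\end{proof}

For $S\ge2t$ the entries that involve $2t$ attributes vanish, so they do not force every combination of $2t$ levels to occur. They do force hybrids of the two alternatives to behave like profiles of the design. We exploit this through Shannon entropy $H$ and mutual information $I$. Part (c) below uses the inequality of Zhang and Yeung (1998), valid for all finitely valued random variables:
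\begin{equation}\label{zy}
2I(Z_3;Z_4)\le I(Z_1;Z_2)+I(Z_1;Z_3,Z_4)+3I(Z_3;Z_4\mid Z_1)+I(Z_3;Z_4\mid Z_2).
\end{equation}
Part (b) borrows their device of conditionally independent copies.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] If $S\ge2t$, then $n^\ast=\Omega(v^{2t-1/2})$.
\item[(b)] If $S\ge2t+2$, then $n^\ast=\Omega(v^{2t-4/9})$.
\item[(c)] If $t=3$ and $S=7$, then $n^\ast=\Omega(v^{6-19/39})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a symmetric $D$-optimal design with $n=v^{2t-\delta}$ profiles. We may assume that $v$ is large and $\delta\ge1/4$.

Let $A,B$ be disjoint $t$-sets and $T=A\cup B$. Let $C_T$ be the set of restrictions to $T$ of those profiles of the design that show $T$, so that $|C_T|\le n$. Lemma~\ref{entries}(b) gives
\[
\Ex\,\phi_{T,c}(x)=\Ex\,\phi_{A,c_A}(x)\phi_{B,c_B}(y).
\]
Sum over $c\in C_T$. The left side is then at least $\Pb(T\text{ is shown})$. On the right side, the pairs that hide part of $T$ contribute $O(v^{-2t})$ for each $c$, by the splitting in \eqref{hidden} and Lemma~\ref{spread}(b). Hence
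\begin{equation}\label{closure}
\Pb\big(T\text{ is shown and }(x_A,y_B)\notin C_T\big)=O(nv^{-2t})=O(v^{-1/4}).
\end{equation}

By Lemma~\ref{depth}, every pair in the support agrees on a set $E$ of $t-1$ shown attributes and differs on a set $J$ of $S-t+1$ attributes. Restrict the design to the most probable value of $(E,J)$ and renormalize. Probabilities grow by a factor of at most $3^K$. From now on, entropies are taken to base $v$ and conditionally on $x_E=y_E$, and all relations between them are understood up to $O(1/\log v)$. An error of this size in $\delta$ changes $n$ by a constant factor.

A \emph{hybrid} on $U\subseteq J$ is a tuple $z_U$ in which each $z_k$ is one of the variables $x_k$, $y_k$. We claim that
\begin{align}
H(x_k,y_k,z_U)&=t+1 &&\text{for } |U|=t-1,\ k\in J\setminus U,\label{H1}\\
H(x),\ H(y),\ H(z_U)&\le t+1-\delta &&\text{for } |U|=t+1.\label{H2}
\end{align}
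In \eqref{H1}, the attributes of $E$ can be shared out so that $(x_E,x_k,y_k,z_U)=(x_A,y_B)$ with $|A|=|B|=t$ and $A\cap B=\{k\}$. By Lemma~\ref{spread}(a) these $2t$ variables have unconditional entropy $2t$. Each variable has entropy at most $1$, so every subtuple has full entropy. In particular $x_E$ has entropy $t-1$, and \eqref{H1} follows, as does full entropy of its subtuples.

The bounds on $H(x)$ and $H(y)$ hold because $x$ and $y$ take at most $n$ values. They also cover hybrids drawn from a single alternative. For any other hybrid in \eqref{H2}, we have $(x_E,z_U)=(x_A,y_B)$ with disjoint $t$-sets $A,B$. By \eqref{closure} its unconditional entropy is at most $\log_v2+\log_vn+O(v^{-1/4})$. This proves \eqref{H2}.

(a) Let $k\in J$. By \eqref{H1} and \eqref{H2},
\begin{equation}\label{new}
H(y_k\mid x)=H(x,y_k)-H(x)\ge\delta .
\end{equation}
Since $|J|\ge t+1$, there is a $t$-set $U\subseteq J\setminus\{k\}$, and
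\[
H(y_k\mid x)\le H(y_k,x_U)-H(x_U)\le1-\delta .
\]
Hence $\delta\le1/2$.

(b) Now $|J|\ge t+3$. Condition also on $x_G$ for a set $G\subseteq J$ of size $t-1$, and call four further attributes of $J$ by the names $1,2,3,4$. For distinct $k,l$ among them, \eqref{H1}--\eqref{new} give
\[
H(x)\le2-\delta,\quad I(x_k;y_k)=0,\quad I(x_k;y_l)\ge\delta,\quad m_k:=I(x;y_k)\le1-\delta .
\]
Number the attributes so that $m_2\le m_4$. These relations involve only the laws of the pairs $(x,y_k)$. We may therefore take $y_1,\dots,y_4$ to be conditionally independent given $x$. Writing $y_{<k}=(y_1,\dots,y_{k-1})$, we then have
\[
I(y_k;y_{<k})\le I(y_k;x_k)+I(x;y_{<k}\mid x_k)\le\sum_{l<k}I(x;y_l\mid x_k)\le\sum_{l<k}(m_l-\delta).
\]
Consequently
\begin{align*}
2-\delta\ge I(x;y_1,\dots,y_4)&=\sum_k\big(m_k-I(y_k;y_{<k})\big)\\
&\ge6\delta-2m_1-m_2+m_4\ge8\delta-2,
\end{align*}
so $\delta\le4/9$.

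(c) Here $|J|=5$. Take two hybrids on the same four attributes that differ in one attribute. Their common part has entropy $3$ and their union has entropy at least $4$. By submodularity and \eqref{H2}, every hybrid on four attributes thus has entropy at least $3+\delta$.

For a hybrid $z$ on all of $J$ put $\rho(z)=4-H(z)$. If $z$ and $z'$ differ in one attribute $k$, submodularity gives $H(z)+H(z')\ge(3+\delta)+4$, that is,
\begin{equation}\label{adj1}
\rho(z)+\rho(z')\le1-\delta .
\end{equation}
Now condition on two of the four common entries of $z$ and $z'$. Call the other two $Z_3,Z_4$, and set $Z_1=z_k$, $Z_2=z'_k$. Each $Z_i$ has entropy $1$ and $I(Z_1;Z_2)=0$. With subscripts denoting joint entropies, \eqref{zy} reads
\[
4H_{134}+H_{234}\le3H_{34}+3H_{13}+3H_{14}+H_{23}+H_{24}-7\le11(2-\delta)-7 .
\]
Since $H_{134}=2-\rho(z)$ and $H_{234}=2-\rho(z')$, we obtain
\begin{equation}\label{adj2}
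4\rho(z)+\rho(z')\ge11\delta-5 .
\end{equation}

Pass from $x$ to $y$ by changing one attribute at a time, and let $\rho_0,\dots,\rho_5$ be the values of $\rho$ along the way. By \eqref{H2}, $\rho_0,\rho_5\ge\delta$. Then \eqref{adj1} gives $\rho_1,\rho_4\le1-2\delta$, and \eqref{adj2} gives $\rho_2,\rho_3\ge19\delta-9$. Applying \eqref{adj1} to the middle step yields $38\delta-18\le1-\delta$, so $\delta\le19/39$.
\end{proof}

\section{Optimal designs: constructions}
In this section $S\ge2t$. Linear algebra naturally produces pairs whose levels $x_k$ and $y_k$ are independent, and hence sometimes equal. Optimality requires them to be uniform on the pairs of \emph{distinct} levels. The next lemma makes this change exactly, at the price of a constant factor in the number of profiles. It also removes all arithmetic conditions on $v$. The underlying fact is the transience of random walk in three dimensions.

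\begin{lemma}\label{kernel}
There is an absolute constant $C$ such that the following holds for all sufficiently large $v$ and all $u\ge v$. There are distributions $\kappa_a$, $1\le a\le u$, on $\{1,\dots,v\}$, each with at most $C$ support points, and joint distributions $\kappa_{ab}$ with marginals $\kappa_a$ and $\kappa_b$, such that $u^{-2}\sum_{a,b}\kappa_{ab}$ is uniform on the ordered pairs of distinct levels.
\end{lemma}

\begin{proof}
Given $a$, choose a uniform point of $[(a-1)/u,\,a/u)$ and record which of the $v$ equal subintervals of $[0,1)$ contains it. There are at most two outcomes. Doing this independently for $a$ and $b$ reduces the problem to $u=v$. We identify the levels with $\mathbb Z_v$.

\emph{Step 1: a bounded Green function.} Let $m=\lceil v^{1/3}\rceil$. Let $P$ give mass $1/2$ to $0$ and mass $1/12$ to each of $\pm1,\pm m,\pm m^2$. Put $\eta(j)=\max_{0\le i\le2}\|jm^i/v\|$, where $\|\cdot\|$ is the distance to the nearest integer. Since $1-\cos2\pi s\ge8\|s\|^2$, the Fourier coefficients of $P$ satisfy $0\le\hat P(j)\le1-\eta(j)^2$.

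For $j\ne0$ we have $\eta(j)\ge1/(2m)$. Otherwise $\|jm^2/v\|=m^2\|j/v\|\ge1/m$, a contradiction. The points $(j,jm,jm^2)/v$ of the three-dimensional torus are therefore $1/(2m)$-separated in the maximum norm. Hence at most $(6ms)^3$ nonzero $j$ satisfy $\eta(j)\le s$. Summing over dyadic ranges gives $\sum_{j\ne0}\eta(j)^{-2}\le864m^3$.

Let $Q$ be the $R$-fold convolution of $P$. For $0\le s<1$ we have $s^R/(1-s^R)\le1/(R(1-s))$. An absolute constant $R$ thus ensures that
\[
\frac1{v-1}\sum_{j\ne0}\frac{\hat Q(j)}{1-\hat Q(j)}\le\frac14 .
\]
The set $G$ of nonzero support points of $Q$ has bounded size. For large $v$ we have $2g\ne0$ for all $g\in G$, because $2Rm^2<v$. Define the real, even function
\[
\psi(z)=\frac14+\frac1{v-1}+\frac1{v-1}\sum_{j\ne0}\frac{e^{2\pi\mathrm i jz/v}}{1-\hat Q(j)} .
\]
Writing $1/(1-\hat Q)=1+\hat Q/(1-\hat Q)$ shows that $\psi(0)\ge1$ and that $0\le\psi(z)\le1/2$ for $z\ne0$. Moreover,
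\begin{equation}\label{green}
(\psi-Q*\psi)(z)=\begin{cases}1,&z=0,\\-1/(v-1),&z\ne0.\end{cases}
\end{equation}

\emph{Step 2: moving the difference away from zero.} Consider the following rule for one jump on $\mathbb Z_v$.
\begin{itemize}
\item From $z\ne0$, jump by $g\in G\setminus\{z,-z\}$ with probability $\psi(z)Q(g)$, and otherwise stay.
\item From $0$, for each $g\in G$, jump by $g$ with probability $(\psi(0)-2\psi(g))Q(g)$ and by $2g$ with probability $\psi(g)Q(g)$.
\end{itemize}
The probabilities at $0$ are nonnegative, and they sum to $1$ by \eqref{green}. At every $z$ the law of the jump is symmetric under a change of sign.

Start with unit mass at each point. By \eqref{green}, sending the amount $\psi(z)Q(g)$ from $z$ to $z+g$ for all $z$ and $g$ would leave mass $0$ at the origin and $v/(v-1)$ elsewhere. Our rule differs from this flow as follows, for each $g\in G$ and with $w=\psi(g)Q(g)$. It removes $w$ from each of the moves $g\to0$ and $g\to2g$, removes $2w$ from $0\to g$, and adds $w$ to $0\to2g$. These changes cancel at each of the points $0$, $g$ and $2g$. The rule therefore takes the uniform distribution on $\mathbb Z_v$ to the uniform distribution on $\mathbb Z_v\setminus\{0\}$.

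\emph{Step 3: fixing the marginals.} Let $\Gamma$ contain one element of each set $\{h,-h\}$ with $h\in G\cup\{2g:g\in G\}$. Put $\alpha=\sum_{h\in\Gamma}\epsilon_hh$ with independent fair bits $\epsilon_h\in\{0,1\}$, and let $\kappa_a$ be the law of $a+\alpha$. Its support has bounded size.

Given $(a,b)$, draw a jump from the point $b-a$, independently of the bits. If the jump is $\pm h$ with $h\in\Gamma$, obtain $\alpha'$ from $\alpha$ by flipping $\epsilon_h$. If it is $0$, put $\alpha'=\alpha$. Then $\alpha'$ has the same law as $\alpha$, and $\alpha'-\alpha$ has the law of the jump. Let $\kappa_{ab}$ be the law of $(a+\alpha,b+\alpha')$.

For uniform $(a,b)$ the difference of the two outputs is uniform on $\mathbb Z_v\setminus\{0\}$, by Step 2. The first output is uniform and independent of this difference, because $a$ is independent of $(b-a,\alpha,\alpha')$.
\end{proof}

We now reduce the design problem to one about subspaces. Put $E=\{1,\dots,t-1\}$ and $J=\{t,\dots,S\}$. Call a pair $(A,B)$ of subsets of $\{1,\dots,S\}$ \emph{relevant} if $|A|,|B|\le t$, or if one set is empty and the other has at most $2t$ elements.

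Let $X_k,Y_k$, $1\le k\le S$, be $L$-dimensional subspaces of a finite-dimensional rational vector space, with $X_k=Y_k$ for $k\in E$. The \emph{collection} of $(A,B)$ consists of the $X_k$ with $k\in A$ and the $Y_k$ with $k\in B$, where the space of an attribute in $E\cap A\cap B$ is listed once. Its \emph{defect} is the sum of the dimensions of its members minus the dimension of their span. We call the subspaces an \emph{$(L,\Delta)$-arrangement} if
\begin{enumerate}
\item[(A1)] for every relevant $(A,B)$ the defect is $0$ when $|A\cup B|<2t$, and is $\Delta$ when $|A\cup B|=2t$;
\item[(A2)] each of $\sum_kX_k$ and $\sum_kY_k$ has dimension at most $2tL-\Delta$.
\end{enumerate}
The passage from subspaces to random variables by a random linear map is standard (see Hammer et al., 2000).

\begin{lemma}\label{transfer}
If an $(L,\Delta)$-arrangement exists, then $n^\ast=O(v^{2t-\Delta/L})$, with a constant that may depend on the arrangement.
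\end{lemma}

\begin{proof}
Choose integer bases and reduce modulo a fixed large prime $q$. This preserves the finitely many dimensions involved. Let $u=q^{Ls}$ be the smallest power of $q^L$ with $u\ge v$, so that $u=O(v)$.

Take a uniformly random linear map $\Phi$ from the ambient space to $\mathbb F_q^s$. Independently choose a uniformly random ordered basis of each $X_k$ and each $Y_k$, using a single basis when $k\in E$. Let $x_k,y_k\in(\mathbb F_q^s)^L$ be the images of these bases under $\Phi$, and regard them as levels in $\{1,\dots,u\}$. The number of choices of bases is bounded. By (A2), each of $x$ and $y$ therefore takes $O(u^{2t-\Delta/L})$ values.

Under the \emph{reference law} the attributes are independent, $x_k=y_k$ is uniform for $k\in E$, and $(x_k,y_k)$ is uniform on all pairs of levels for $k\in J$. Our pair has two properties for relevant $(A,B)$.
\begin{enumerate}
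\item[(P1)] If $|A\cup B|<2t$, then $(x_A,y_B)$ has the reference law.
\item[(P2)] If $|A\cup B|=2t$, then the law of $(x_A,y_B)$, as a tuple indexed by $A\cup B$, depends only on $A\cup B$.
\end{enumerate}
Property (P1) follows from linear independence. For (P2), first fix the bases. Write a basis of the linear relations among the $2tL$ basis vectors as the rows of a matrix with $\Delta\times L$ blocks $R_k$, $k\in A\cup B$. The tuple $(z_k)=(x_A,y_B)$ is uniform on the solutions of $\sum_kR_kz_k=0$. Each $R_k$ has rank $\Delta$, because any $2t-1$ of the spaces are independent. Randomizing the bases multiplies the $R_k$ on the right by independent uniform invertible matrices. This makes them independent and uniform among the $\Delta\times L$ matrices of rank $\Delta$, whatever $(A,B)$ was. This proves (P2).

Now apply Lemma~\ref{kernel} independently to the attributes. For $k\in J$ draw the new pair of levels from $\kappa_{x_ky_k}$. For $k\in E$ draw a common new level from $\kappa_{x_k}$. The number of profiles grows by a factor of at most $C^S$.

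Because of the marginal condition, the new $(x_A,y_B)$ arises from the old one by applying $\kappa_{ab}$ to the attributes in $A\cap B\cap J$ and $\kappa_a$ to the others. Hence (P2) persists. The average of the $\kappa_a$ is uniform, so (P1) persists as well. The reference law is now uniform on the pairs with $v$ levels that agree exactly on $E$.

Place these $S$ attributes among the $K$ and hide the rest. Each $\phi_{A,a}$ is then a constant multiple of an indicator on the shown part of $A$. For sets $A,B$ of at most $t$ shown attributes,
\begin{align*}
2\B(A,a;B,b)={}&\Pb(x_A=a,x_B=b)+\Pb(y_A=a,y_B=b)\\
&-\Pb(x_A=a,y_B=b)-\Pb(y_A=a,x_B=b).
\end{align*}
If $|A\cup B|<2t$, all four terms take their reference values by (P1). If $|A\cup B|=2t$, they cancel by (P2), as they do under the reference law. The two designs thus have the same information matrix.

Finally, average over all placements of the $S$ attributes. This costs another constant factor in the number of profiles and gives the matrix $\M(\bar\xi_{S-t+1})$. By Lemma~\ref{depth} the design is $D$-optimal for large $v$.
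\end{proof}

The first arrangement rests on a zero-sum criterion familiar from the codes of Roth and Lempel (1989) and from codes on cubic curves.

\begin{theorem}\label{sharp}
If $S=2t$, then $n^\ast=\Theta(v^{2t-1/2})$.
\end{theorem}

\begin{proof}
By Theorem~\ref{lower}(a) and Lemma~\ref{transfer}, it suffices to find a $(2,1)$-arrangement. Let $\mathcal P$ be the space of rational polynomials of degree at most $4t$ whose coefficient of degree $4t-1$ is zero. It has dimension $4t$, and we work in its dual.

Evaluations at up to $4t-1$ distinct points are independent, because $\mathcal P$ contains all polynomials of degree at most $4t-2$. Evaluations at $4t$ distinct points are dependent exactly when the monic polynomial with these roots lies in $\mathcal P$. This happens exactly when the points sum to zero.

For $1\le k\le2t$ put
\[
s_k=10t\cdot2^k-5\sum_{l=1}^{2t}2^l ,
\]
so that $\sum_ks_k=0$. Let $X_k$ be spanned by the evaluations at $s_k\pm1$. For $k\in J$ let $Y_k$ be spanned by those at $s_k\pm2$. All these points are distinct, so fewer than $2t$ of the spaces are always independent.

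Consider a collection of $2t$ spaces, of which $\nu_k\in\{0,1,2\}$ belong to attribute $k$. Its points have sum
\[
2\sum_k\nu_ks_k=20t\sum_k(\nu_k-1)2^k .
\]
This vanishes if and only if every $\nu_k$ equals $1$. The defect is $1$ in that case and $0$ otherwise, which is (A1). Since $S=2t$, (A2) follows from (A1).
\end{proof}

The second arrangement gives an exponent below $2t$ that does not depend on the profile strength.

\begin{theorem}\label{general}
Let $S\ge2t$, let $0<\theta\le1/2$ be a fixed rational number, and put
\[
\gamma=\frac{2t\,\theta^2(1-\theta)^{2t-2}}{1-(1-2\theta)(1-\theta)^{2t-2}} .
\]
Then an $(L,\Delta)$-arrangement with $\Delta/L=\gamma/(1+\gamma)$ exists. In particular $n^\ast=O(v^{2t-1/(4t)})$, and $n^\ast=O(v^{47/8})$ when $t=3$.
\end{theorem}

\begin{proof}
A \emph{generic} choice is a rational choice for which each of the finitely many ranks under consideration is as large as possible. Such a choice exists, since only the zeros of finitely many nonzero polynomials must be avoided.

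\emph{Step 1: the defects.} Take $N$ coordinates and label them by words in $\{+,-,0\}^S$. The frequencies of the words are those of independent letters with probabilities $\theta$, $\theta$ and $1-2\theta$. Put $F(i,j)=1-(1-2\theta)^i(1-\theta)^j$ and
\[
c=\frac{NF(1,2t-2)}{2t},\qquad \Delta=2tc-NF(0,2t)=N\theta^2(1-\theta)^{2t-2}.
\]
Choose $N$ so that all these counts are integers. Note that $\Delta/c=\gamma$.

Let $X_k^0$ be spanned by $c$ generic vectors supported on the coordinates whose $k$th letter is $+$. For $k\in J$ define $Y_k^0$ in the same way with the letter $-$, and for $k\in E$ put $Y_k^0=X_k^0$. Suppose that a collection contains both spaces of $i$ attributes and one space of $j$ further attributes. Its supports then cover $NF(i,j)$ coordinates.

Since $1-2\theta\le(1-\theta)^2$, we have $NF(i,j)\ge2tc$ whenever $2i+j=2t$ and $i\ge1$. Next, $F(0,l)$ is the sum of the first $l$ terms of the nonincreasing sequence
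\[
\theta,\ \theta(1-\theta),\ \dots,\ \theta(1-\theta)^{2t-2},\ \theta(1-\theta)^{2t-2}
\]
for $l<2t$, and all $2t$ terms sum to $F(1,2t-2)$. Thus $NF(i,j)\ge NF(0,l)\ge lc$ whenever $l=2i+j<2t$.

The rank of a generic matrix with prescribed zeros is the size of a largest matching in its support (Edmonds, 1967). By the defect form of Hall's theorem, the number of rows minus the rank is the largest excess of a set of rows over the number of columns it meets. Hence a collection of at most $2t$ spaces has defect $\Delta$ if it involves $2t$ different attributes, and otherwise its spanning vectors are independent. A generic linear map to a space $W$ of dimension $2tc$ preserves all these ranks. We may therefore assume that the spaces lie in $W$.

\emph{Step 2: the total dimensions.} Adjoin spaces $W_0$, $W_X$ and $W_Y$ of dimensions $(t-1)\Delta$, $t\Delta$ and $t\Delta$. Enlarge each space by $\Delta$ generic vectors, taken from
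\begin{itemize}
\item $W\oplus W_0$ for $X_k=Y_k$ with $k\in E$;
\item $W\oplus W_0\oplus W_X$ for $X_k$ with $k\in J$;
\item $W\oplus W_0\oplus W_Y$ for $Y_k$ with $k\in J$.
\end{itemize}
Put $L=c+\Delta$. Each of the last two spaces in the list has dimension $2tL-\Delta$, which gives (A2).

If $|A|,|B|\le t$, the added vectors of the collection are independent modulo $W$, so its defect does not change. Suppose instead that $B=\emptyset$ and $|A|\le2t$. First add the vectors belonging to $A\cap E$, which are independent modulo $W$. Each remaining vector is generic in $W\oplus W_0\oplus W_X$, so it raises the rank unless that space has been filled. The rank we need is $|A|L$ if $|A|<2t$, and $2tL-\Delta$ if $|A|=2t$. Neither exceeds the dimension of that space, so again the defect does not change. The case $A=\emptyset$ is the same. This proves (A1).

\emph{Step 3: the exponents.} We apply Lemma~\ref{transfer}. The choice $\theta=1/(t+1)$ gives
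\[
\frac L\Delta=1+\frac1{2t}+\frac t2\Big(\big(1+\tfrac1t\big)^{2t}-1\Big).
\]
This equals $3$ for $t=1$, and is at most $1.25+3.2t\le4t$ for $t\ge2$. For $t=3$ the choice $\theta=3/10$ gives $\gamma=0.129654/0.90396>1/7$, so $\Delta/L>1/8$.
\end{proof}

\section{Application to second-order interactions}
For $t=3$, Theorems \ref{small}--\ref{general} give the following answer for the model of Nyarko (2023).

\begin{corollary}
Fix $K\ge S\ge3$ in the second-order interactions model. As $v\to\infty$, we have $n^\ast=\Omega(v^{\alpha})$ and $n^\ast=O(v^{\beta})$ with the exponents in Table~\ref{tab}. For full profiles with $K\le5$ and any $v\ge2$, every $D$-optimal design uses all $v^K$ profiles.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Exponents of $v$ in the number of profiles for second-order interactions}\label{tab}
\medskip
\begin{tabular}{cccc}\toprule
$S$ & Invariant design & Lower bound $\alpha$ & Construction $\beta$\\\midrule
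$3,4,5$ & $S$ & $S$ & $S$\\
$6$ & $6$ & $11/2$ & $11/2$\\
$7$ & $7$ & $215/39\approx5.513$ & $47/8=5.875$\\
$\ge8$ & $S$ & $50/9\approx5.556$ & $47/8=5.875$\\\bottomrule
\end{tabular}
\end{table}

Thus $S=6$ is the smallest profile strength at which a vanishing fraction of the profiles can carry an optimal design. The smallest such fraction has order $v^{-1/2}$.

\section{Discussion}
With direct observations, optimality forces every combination of levels of $2t$ attributes to occur. With paired comparisons the corresponding entries of the information matrix only have to cancel. For $S=2t$ this freedom is worth a factor of order exactly $\sqrt v$.

The designs of Theorem~\ref{sharp} are also economical in pairs. Their ambient space has dimension $4t$, so they have $O(v^{2t})$ distinct pairs. By Lemma~\ref{spread}(a), no $D$-optimal design has a support of smaller order.

The lower bounds concern designs that attain the optimal determinant exactly. If $N\ge p$ pairs are drawn independently from an optimal design $\xi^\ast$, the Cauchy--Binet formula shows that their normalized information matrix has expected determinant $\det\M(\xi^\ast)\prod_{i=0}^{p-1}(1-i/N)$. Any fixed $D$-efficiency below $1$ can therefore be reached with $O(v^t)$ profiles. Our constructions establish orders of growth and are not recommendations for small $v$.

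For $S>2t$ the exact order remains undetermined. For second-order interactions with $S\ge7$, Table~\ref{tab} shows that it is neither $v^{11/2}$ nor any integer power of $v$.

\end{document}
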